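\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{The price of abandoning outliers:\\ a computational dichotomy for boosting\\ with non-convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust boosting methods replace a convex loss by one whose gradient vanishes at large negative margins, so that badly misclassified observations are eventually ignored. We determine exactly which losses allow an efficient procedure to profit from the existence of an ensemble with small risk. If the loss grows at least linearly, convex boosting already attains an error within a constant factor of the best risk. If it does not, however slight the shortfall, then in the worst case no polynomial-time learner improves on random guessing, whatever form its classifier takes, even when an ensemble of stumps with constant total weight has arbitrarily small risk. This is unconditional for statistical query learners, and it holds for all learners if sparse noisy parities are hard to detect. Hardness of this kind was known for bounded losses. The proof rests on a new approximation theorem: a parity can be approximated in every sublinear loss, and so in $L^p$ for every $p<1$, by polynomials whose degree is an arbitrarily small fraction of its own. For bounded losses, such as the $\gamma$-robust losses of Li and Bradic, we also find the exact cost when the $d$ covariates are independent. Competing with ensembles of depth $q$ and total weight $B$ takes time $d^{\Theta(q\min\{q,\log B\})}$, and this is attained by convex boosting with deeper trees.
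\end{abstract}

\section{Introduction}

Large training sets usually contain observations that were mislabeled or badly recorded, and boosting is known to suffer from them. Convexity of the loss is the usual explanation. A convex loss never reduces the weight of an observation as its margin becomes more negative, and \citet{LS10} showed that random label noise can then reduce the accuracy to that of a coin toss. Adversarial contamination is well understood too, as long as the method is convex. If the clean data are separated with margin $\theta$ and a fraction $\eta$ is corrupted, smooth boosting attains an error of order $\eta/\theta$ \citep{S03}. No convex loss does better \citep{LS11,BLSS12}, and kernels gain only logarithmic factors \citep{DLS14}.

These limits have motivated many non-convex methods, among them those of \citet{MV08}, \citet{F09} and \citet{DV10}. Our starting point is the work of \citet{LB18}, who single out the property responsible for robustness: the weight $-\phi'(v)$ should tend to zero as the margin $v$ tends to $-\infty$, so that the algorithm can give up on an observation. They introduce the $\gamma$-robust losses $\phi(v)=2^\gamma(1+e^v)^{-\gamma}$ and the Arch Boost algorithm, and they bound an influence function in terms of $|\phi'|$. Their convergence statements are asymptotic and do not bound the running time. The property they identify leaves the designer a great deal of room, since the loss may be bounded or may grow like $\log|v|$, $|v|^{0.99}$ or $|v|/\log|v|$. One would hope that some of these choices are close enough to convexity to be manageable. Is there a loss with a vanishing gradient for which an efficient procedure classifies well whenever some ensemble has small risk?

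Two kinds of negative results bear on this question. The first shows that minimizing a particular non-convex risk is NP-hard; see \citet{GR09} for the $0$--$1$ loss and \citet{GJY11} for $|v|^p$ with $p<1$. Such results do not constrain a learner that may return a different kind of classifier, for instance an ensemble of deeper trees. The second kind covers all learners. \citet{D16} proved, for statistical query learners and also under an average-case assumption, that a nontrivial error is out of reach even when a halfspace classifies almost all of the data with a margin; see \citet{T23} for hardness of the $0$--$1$ problem from lattice assumptions. Daniely's theorem, the closest predecessor of ours, disposes of bounded losses. It uses a polynomial that interpolates parity on the middle levels of the cube, as in \citet{ABFR94}. That polynomial is very large on the remaining levels, which is harmless only if the loss charges little for large errors. To our knowledge, the question was open for every growth rate $|v|^p$ with $0<p<1$.

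We answer it for all continuous monotone losses. A loss is tractable if and only if
\[
\liminf_{v\to\infty}\frac{\phi(-v)}{v}>0,
\]
which happens exactly when it dominates a rescaled hinge loss (Theorem~\ref{thm:main}). In that case a convex booster already supplies the guarantee. Thus every loss with a vanishing gradient is intractable in the worst case, and the same is true of redescending losses in regression. We then ask how much time a bounded loss really needs. For independent covariates we prove matching upper and lower bounds on the exponent (Corollary~\ref{cor:tight}). The optimal procedure keeps a convex loss and multiplies the depth of the trees by the logarithm of the inverse margin.

The main new ingredient is Theorem~\ref{thm:approx}, which approximates a parity by a vote of much shorter parities. Its basic step is a version of the Hamming code strategy for voting and hat-guessing puzzles, in which the players arrange to make their mistakes together \citep{ABFR94,EMV03}. This step halves the degree and confines the error to a rare event. We show that it can be applied again to each voter, at a sequence of ever rarer scales, and that a sublinear loss pays almost nothing for any of them. That tall and narrow errors are cheap in $L^p$ for $p<1$ goes back to \citet{Day40}. Our upper bound for independent covariates relies on the recent proof of the asymptotic Gotsman--Linial conjecture \citep{OAI26}.

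Section~\ref{sec:setting} defines the learning problem and the convex booster. Section~\ref{sec:losses} introduces sublinear losses and constructs the votes. Section~\ref{sec:theory} contains the hard distributions, the dichotomy and the exact price of a bounded loss, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Competing with an ensemble}\label{sec:setting}

Let $(X,Y)$ have an unknown distribution $\PP$ on $\{-1,1\}^d\times\{-1,1\}$, with $d\ge2$. Any contamination is regarded as part of $\PP$. Let $\cH_q$ be the class of decision trees of depth at most $q$ with leaf values in $[-1,1]$, and let
\[
\cF_q(B)=\Bigl\{\sum_t\alpha_th_t:\ h_t\in\cH_q,\ \sum_t|\alpha_t|\le B\Bigr\}.
\]
By a \emph{margin loss} we mean a continuous non-increasing function $\phi:\RR\to[0,\infty)$ with $\phi(0)>0$ and $\phi(v)\to0$ as $v\to\infty$. We write
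\[
R_\phi(F)=\E\,\phi(YF(X)),\qquad R^*_\phi(q,B)=\inf_{F\in\cF_q(B)}R_\phi(F).
\]
A classifier is a function $g:\{-1,1\}^d\to[-1,1]$. It predicts $1$ with probability $(1+g(x))/2$, so that its error is $L(g)=(1-\E[Yg(X)])/2$.

A learner receives independent draws from $\PP$ and returns a classifier. The classifier may have any form, provided that it can be evaluated within the time allowed to the learner. A \emph{statistical query} (SQ) learner \citep{K98} instead chooses functions $\psi(x,y)\in[-1,1]$ one after another, and receives each $\E\,\psi(X,Y)$ up to an arbitrary error of size at most $\tau$, the tolerance. Its computation is not restricted. We say that a learner \emph{attains} a bound on $L(g)$ if the bound holds with probability at least $2/3$.

\begin{definition}\label{def:tractable}
A margin loss $\phi$ is \textbf{tractable} if there are $\eps\in(0,1/2)$, $c\ge1$, a function $A$ and a learner with the following property. For all $d$, all integers $B\ge1$ and all $\PP$ with $R_\phi^*(1,B)\le\eps$, the learner, given $d$ and $B$, runs in time $A(B)d^c$ and attains $L(g)\le1/2-\eps$. The loss is \textbf{SQ-tractable} if the same is achieved with $A(B)d^c$ statistical queries of tolerance $1/(A(B)d^c)$.
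\end{definition}

This asks for very little. The benchmark uses only stumps, it may be assumed almost perfect, the dependence on $B$ is arbitrary, and the learner need only beat a coin. A polynomial-time oracle inequality $L(g)\le CR_\phi^*(1,B)+\eps$, with any constant $C$ and arbitrarily small $\eps$, would imply tractability. So would one with $R_\phi^*$ replaced by any positive power of it.

All our upper bounds use Algorithm~\ref{alg:boost}. It is the Frank--Wolfe method \citep[see][]{J13} for the shifted logistic loss $\ell(v)=\eps\log(1+e^{(1-v)/\eps})$. We write $\clip(v)=\max\{-1,\min\{1,v\}\}$, and we count arithmetic operations and evaluations of the exponential at unit cost.

\begin{algorithm}[h]
\caption{Convex boosting with depth $D$, radius $\Lambda$ and accuracy $\eps$}\label{alg:boost}
\begin{algorithmic}
\State Input: $(X_1,Y_1),\dots,(X_n,Y_n)$. Put $F_0=0$ and $T=\lceil4\Lambda^2/\eps^2\rceil$.
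\For{$t=1,\dots,T$}
\State (a) Compute the weights $w_i=(1+e^{(Y_iF_{t-1}(X_i)-1)/\eps})^{-1}$.
\State (b) Find $h_t\in\cH_D$ that maximizes $\sum_iw_iY_ih_t(X_i)$.
\State (c) Put $F_t=(1-\alpha_t)F_{t-1}+\alpha_t\Lambda h_t$, where $\alpha_t=2/(t+1)$.
\EndFor
\State Return $g=\clip(F_T)$.
\end{algorithmic}
\end{algorithm}

The following guarantee is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:boost}
Let $D,\Lambda\ge1$ and $\eps\in(0,1)$. For every $\PP$, Algorithm~\ref{alg:boost} attains
\[
L(g)\le\frac12\inf_{F\in\cF_D(\Lambda)}\E(1-YF(X))_++\eps
\]
with sample size and time $d^{O(D)}(\Lambda/\eps)^{O(1)}$. It can also be run as an SQ learner, with the same bound on the number of queries and on the inverse tolerance.
\end{lemma}

\section{Sublinear losses}\label{sec:losses}

\subsection{The tail of a loss}

\begin{definition}
A margin loss $\phi$ is \textbf{sublinear} if $\liminf_{v\to\infty}\phi(-v)/v=0$.
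\end{definition}

A differentiable margin loss with $\phi'(v)\to0$ as $v\to-\infty$ is sublinear. Table~\ref{tab:losses} gives examples, and the next lemma relates the definition to convexity.

\begin{table}[h]
\centering\small
\caption{Some margin losses and their growth at negative margins}\label{tab:losses}
\begin{tabular}{llll}
\toprule
Loss & $\phi(v)$ & Growth & Sublinear\\
\midrule
Exponential & $e^{-v}$ & $e^{|v|}$ & no\\
Logistic & $\log(1+e^{-v})$ & $|v|$ & no\\
Damped hinge & $(1-v)_+/\log(e+(1-v)_+)$ & $|v|/\log|v|$ & yes\\
Power hinge, $0<p<1$ & $(1-v)_+^p$ & $|v|^p$ & yes\\
Logarithmic & $\log(1+(1-v)_+)$ & $\log|v|$ & yes\\
$\gamma$-robust & $2^\gamma(1+e^v)^{-\gamma}$ & bounded & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:tail}
For a margin loss $\phi$ the following are equivalent: (i) $\phi$ is not sublinear; (ii) there are $a,b>0$ with $\phi(v)\ge a(1-v/b)_+$ for all $v$; (iii) the largest convex minorant of $\phi$ is not identically zero.
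\end{lemma}

\subsection{A vote of seven trees}

In the rest of this section $X$ is uniform on the cube. For $T\subseteq\{1,\dots,d\}$ let $\chi_T(x)=\prod_{i\in T}x_i$, which is a tree of depth $|T|$. A \emph{vote} of size $m$ and degree at most $t$ is a function
\[
G=\sum_{i=1}^m\sigma_i\chi_{T_i},\qquad\sigma_i\in\{-1,1\},\quad|T_i|\le t,
\]
where the sets $T_i$ may repeat. A vote takes integer values.

Let $S=\{1,\dots,7\}$ and $Y=\chi_S(X)$, and let $T_1,\dots,T_7$ be the lines of the Fano plane on $S$. Their complements, together with the empty set, form a group under symmetric difference. It follows that
\[
G=-\sum_{i=1}^7\chi_{T_i}=\chi_S\cdot(1-8\,\one_A),
\]
where $A$ is an event of probability $1/8$. Off $A$ the vote is right by four to three, and on $A$ it is unanimously wrong. Each voter sees three of the seven coordinates and is uncorrelated with the label.

The same construction with $2^r-1$ voters has margin $1$, except on an event of probability $2^{-r}$ where the margin is $1-2^r$. This event contributes $2^{-r}\phi(1-2^r)$ to the risk. For a sublinear loss the contribution can be made arbitrarily small. A single use of the idea only halves the degree, however, and ruling out every polynomial running time requires an arbitrarily large reduction.

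\subsection{A family of votes}

We therefore replace each voter by a vote of its own, and repeat. Random linear codes let us do this for monomials of any degree.

\begin{lemma}\label{lem:halve}
Let $G$ be a vote of size at most $m$ and degree at most $t$, and let $r\ge1$ be an integer. There is a vote $G'$ of size at most $m2^r$ and degree at most $t/2+\sqrt{tr/2}$ such that
\[
|G'-G|\le2^rU,
\]
where $U$ takes non-negative integer values and $\E\,U(X)\le m2^{-r}$.
\end{lemma}

For $0\le p<1$ put
\[
\kappa=\kappa(p)=\Bigl(\log_2\frac{2-p}{1-p}\Bigr)^{-1}\in(0,1].
\]

\begin{thm}\label{thm:approx}
Let $\rho:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\rho(0)=0$ and $\liminf_{v\to\infty}\rho(v)/v=0$. For every $\eps\in(0,1)$ and every integer $k\ge1$ there is an integer $m$ with the following property. For all $d$ and $S\subseteq\{1,\dots,d\}$, some vote $G$ of size at most $m$ and degree at most $|S|/(2k)+6\log_2m$ satisfies
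\[
\E\,\rho\bigl(|G(X)-\chi_S(X)|\bigr)\le\eps.
\]
If $\rho(v)=O(v^p)$ as $v\to\infty$ for some $0\le p<1$, one may take $\log m\le Ck^{1/\kappa}\log(2/\eps)$, where $C$ depends only on $\rho$ and $p$.
\end{thm}

The growth condition cannot be dropped. Every polynomial $G$ of degree less than $|S|$ is orthogonal to $\chi_S$, so $\E|G-\chi_S|\ge\E[\chi_S(\chi_S-G)]=1$. Hence in $L^1$ the degree of a parity cannot be lowered even by one, whereas in $L^p$ with $p<1$ the degree of a long parity can be lowered by any factor.

\section{Theoretical considerations}\label{sec:theory}

\subsection{Hard distributions}

Let $\PP_{S,\nu}$ be the distribution under which $X$ is uniform and $Y$ equals $\chi_S(X)$, flipped independently with probability $\nu$. Under $\PP_0$ the pair $(X,Y)$ is uniform. An algorithm \emph{detects} a family of distributions if, from independent draws, it accepts each member and rejects $\PP_0$, in both cases with probability at least $3/5$. Our statements about SQ learners need no assumption. Those about general learners use the following one.

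\begin{assumption}\label{ass:parity}
For every $\nu\in(0,1/2)$ there is $c_\nu>0$ such that, for every sufficiently large fixed $K$, no randomized algorithm detects $\{\PP_{S,\nu}:|S|=K\}$ for all large $d$ in time $O(d^{c_\nu K})$.
\end{assumption}

This is the usual conjecture on sparse noisy parities, used in learning theory for example by \citet{KK14}. Known algorithms improve on exhaustive search only by a constant factor in the exponent \citep{V15}. The next lemma records two familiar facts, the first of which is due to \citet{BFJKMR94}.

\begin{lemma}\label{lem:parity}
Let $\nu,\eps\in(0,1/2)$.
\begin{enumerate}
\item[(i)] Let $d\ge K^8$, and consider an SQ learner that makes at most $d^{K/4}$ queries of tolerance at least $d^{-K/4}$. There are a set $S$ of size $K$ and valid answers for $\PP_{S,\nu}$ such that $L(g)\ge1/2-d^{-K/4}$ with probability at least $1-2d^{-K/8}$.
\item[(ii)] If a learner runs in time $t\ge d$ and attains $L(g)\le1/2-\eps$ on every member of a family, then the family can be detected in time $O(t/\eps^2)$.
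\end{enumerate}
\end{lemma}

Measured by a sublinear loss, these distributions are fitted almost perfectly by shallow ensembles.

\begin{thm}\label{thm:hard}
Let $\phi$ be a sublinear margin loss and $\eps\in(0,1/2)$. There is $\nu\in(0,1/2)$ for which the following hold.
\begin{enumerate}
\item[(i)] For every integer $k\ge1$ there are integers $B_k$ and $q_k$ such that $R^*_\phi(q,B_k)\le\eps$ under $\PP_{S,\nu}$ whenever $q\ge q_k$ and $|S|\le kq$.
\item[(ii)] If $\phi(-v)=O(v^p)$ as $v\to\infty$ for some $0\le p<1$, then $q_k$ and $\log B_k$ may be taken at most $Ck^{1/\kappa}$, where $C$ depends only on $\phi$, $p$ and $\eps$.
\end{enumerate}
\end{thm}

The obstacle that these distributions present is purely computational, since exhaustive search finds $S$ from $O(|S|\log d)$ observations. Its effect on boosting is easy to see. In every leaf of every tree of depth less than $|S|$ the two labels are equally likely. The population version of Arch Boost with such trees therefore never leaves $F=0$, although trees that are about $k$ times shallower can be combined to reach risk $\eps$.

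\subsection{The dichotomy}

\begin{thm}\label{thm:main}
Let $\phi$ be a margin loss.
\begin{enumerate}
\item[(i)] Suppose that $\phi$ is not sublinear, and let $a$ be as in Lemma~\ref{lem:tail}. For all $\PP$, all $q,B\ge1$ and all $\eps\in(0,1)$, Algorithm~\ref{alg:boost} with depth $q$ attains
\[
L(g)\le\frac{1}{2a}R^*_\phi(q,B)+\eps
\]
in time $d^{O(q)}(B/\eps)^{O(1)}$, with constants depending on $\phi$.
\item[(ii)] Suppose that $\phi$ is sublinear. For all $\eps\in(0,1/2)$ and $c\ge1$ there are integers $q$ and $B$ with the following property. No learner that makes $O(d^{cq})$ statistical queries of tolerance $\Omega(d^{-cq})$ attains $L(g)\le1/2-\eps$ on all $\PP$ with uniform covariates and $R^*_\phi(q,B)\le\eps$. Under Assumption~\ref{ass:parity}, no learner that runs in time $O(d^{cq})$ does so.
\item[(iii)] The loss $\phi$ is SQ-tractable if and only if it is not sublinear. Under Assumption~\ref{ass:parity}, it is tractable if and only if it is not sublinear.
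\end{enumerate}
\end{thm}

Part (i) is the classical guarantee of the hinge loss. The content of the theorem is that there are no other tractable cases and no intermediate ones. Either an oracle inequality with a constant factor is available in fully polynomial time, or no guarantee of the form $L(g)\le\omega(R^*_\phi)+\eps$ is available, however slowly $\omega$ tends to zero at the origin. By Lemma~\ref{lem:tail}, the convex minorant of the loss decides which case occurs.

When the loss grows like a power, hardness also follows from the ordinary noisy parity problem, in which $S$ is unrestricted.

\begin{cor}\label{cor:lpn}
Suppose that a margin loss satisfies $\phi(-v)=O(v^p)$ for some $0\le p<1$ and is tractable with $A(B)$ polynomial in $B$. Then for some $\nu\in(0,1/2)$ the family of all $\PP_{S,\nu}$ can be detected in time $\exp(O(d^{1/(1+\kappa)}\log d))$.
\end{cor}

Such an algorithm would be far faster than the $\exp(O(d/\log d))$ method of \citet{BKW03}. The construction applies to regression as well, where it covers Tukey's biweight, the Cauchy loss and $L^p$ regression for every $p<1$.

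\begin{cor}\label{cor:regression}
Let $\rho$ be as in Theorem~\ref{thm:approx}, with $\rho(1)>0$, and let $\eps\in(0,1/2)$. Under Assumption~\ref{ass:parity}, there are no $A$ and $c$ for which an algorithm running in time $A(B)d^c$ returns, with probability at least $2/3$, a predictor $f$ satisfying
\[
\E\,\rho(|Y-f(X)|)\le(1/2-\eps)\rho(1)\qquad\text{whenever}\qquad\inf_{\|\beta\|_1\le B}\E\,\rho(|Y-\beta^\top X|)\le\eps.
\]
\end{cor}

\subsection{The exact price of a bounded loss}

Theorem~\ref{thm:main}(ii) shows that, even for independent covariates, the exponent of $d$ cannot be bounded by a fixed multiple of $q$. We now show that an additional factor $\log B$ suffices. The reason is that a clipped ensemble is close to an ordinary ensemble of somewhat deeper trees.

\begin{lemma}\label{lem:clip}
Suppose that the coordinates of $X$ are independent. Let $F\in\cF_q(B)$ with $q,B\ge1$, and let $\eps\in(0,1/2)$. There is an absolute constant $C$ such that, for every integer $D\ge C\eps^{-4}q\min\{q,\log(B/\eps)\}$, some $H\in\cF_D((2d+1)^D)$ satisfies
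\[
\E\bigl(\clip F(X)-H(X)\bigr)^2\le\eps^2.
\]
\end{lemma}

The proof combines the random block argument of \citet{P04}, extended to product measures by \citet{BOW10}, with a truncation of the trees and the sensitivity bound of \citet{OAI26}. The passage from approximation to learning is then that of \citet{KKMS08}.

\begin{thm}\label{thm:upper}
Let $\phi$ be a margin loss with $\phi(0)=1$ and let $\eps\in(0,1/2)$. There is $C=C(\phi,\eps)$ with the following property. Let $q\ge1$ and $B\ge2$, let the coordinates of $X$ be independent with unknown means, and let the law of $Y$ given $X$ be arbitrary. Then Algorithm~\ref{alg:boost} with depth $D=\lceil Cq\min\{q,\log B\}\rceil$, radius $(2d+1)^D$ and accuracy $\eps/3$ attains
\begin{equation}\label{eq:oracle}
L(g)\le R^*_\phi(q,B)+\eps
\end{equation}
in time $d^{O(D)}$.
\end{thm}

For example, suppose that a convex combination of trees of depth $q$ separates the clean labels with margin $\theta\le1/2$, and that the labels are corrupted on an arbitrary event of probability $\eta$. Take $\phi(v)=\min\{1,(1-v)_+\}$ and $B=1/\theta$. Then trees of depth $O(q\log(1/\theta))$ give error $\eta+\eps$, in place of the bound of order $\eta/\theta$ available at depth $q$. The exponent in Theorem~\ref{thm:upper} is of the optimal order.

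\begin{cor}\label{cor:tight}
Let $\phi$ be a bounded margin loss with $\phi(0)=1$, for instance a $\gamma$-robust loss, and let $\eps\in(0,1/6]$. There are $c,C>0$ such that the following holds for all fixed $q,B\ge C$, with $\Gamma=q\min\{q,\log B\}$. For independent covariates, \eqref{eq:oracle} can be attained in time $d^{C\Gamma}$. Under Assumption~\ref{ass:parity} it cannot be attained in time $O(d^{c\Gamma})$. Both statements hold unconditionally for SQ learners, with time replaced by the larger of the number of queries and the inverse tolerance.
\end{cor}

\section{Discussion}\label{sec:discussion}

The vanishing gradient that makes a loss robust also makes its risk an unattainable benchmark, and slowing the decay of the gradient does not help. This is a worst-case statement. It does not conflict with the experiments of \citet{LB18}, nor with positive results for structured noise. Under Massart noise, for instance, there are efficient methods that withhold or downweight observations far from the current boundary \citep{DIKLST21,CKST25}. What it shows is that any polynomial-time guarantee relative to a sublinear risk needs some assumption on the data beyond the existence of a good ensemble.

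Three questions remain open. For a non-convex loss with a linear tail, we do not know whether the factor $1/(2a)$ in Theorem~\ref{thm:main}(i), with the largest admissible $a$, is optimal in polynomial time. For losses that grow like $|v|^p$ with $0<p<1$, Theorems~\ref{thm:hard} and~\ref{thm:upper} place the exponent for independent covariates between $q\min\{q,\log B\}^{\kappa(p)}$ and $q\min\{q,\log B\}$, and these agree only at $p=0$. Finally, Theorem~\ref{thm:upper} requires the observed covariates to be independent, so it does not cover arbitrary contamination of the features.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:boost}}

The loss $\ell$ is convex and $1$-Lipschitz, with $\ell''\le1/(4\eps)$ and
\[
(1-v)_+\le\ell(v)\le(1-v)_++\eps.
\]
Let $\hat R_\ell$ be the empirical risk and $\Delta_t=\hat R_\ell(F_t)-\inf_{\cF_D(\Lambda)}\hat R_\ell$. Since $w_i=-\ell'(Y_iF_{t-1}(X_i))$, the function $\Lambda h_t$ minimizes over $\cF_D(\Lambda)$ the linearization of $\hat R_\ell$ at $F_{t-1}$. Convexity and $|\Lambda h_t-F_{t-1}|\le2\Lambda$ give
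\begin{equation}\label{eq:fw}
\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\alpha_t^2\Lambda^2/(2\eps).
\end{equation}
By induction $\Delta_t\le2\Lambda^2/(\eps(t+1))$, and so $\Delta_T\le\eps/2$.

The class $\cH_D$ lies in the convex hull of the trees with leaf values $\pm1$, of which there are at most $(2d)^{2^D}$. Symmetrization, the contraction inequality \citep[Theorem 4.12]{LT91} and the maximal inequality for a finite class yield
\[
\E\sup_{\cF_D(\Lambda)}|\hat R_\ell-R_\ell|\le4\Lambda\sqrt{2^{D+1}\log(2d)/n}.
\]
By Markov's inequality, a sample of size $n=O(\Lambda^22^D\log(2d)/\eps^2)$ makes the supremum at most $\eps/4$ with probability at least $2/3$. On this event
\[
\E(1-YF_T(X))_+\le R_\ell(F_T)\le\inf_{\cF_D(\Lambda)}R_\ell+\eps\le\inf_{F\in\cF_D(\Lambda)}\E(1-YF(X))_++2\eps.
\]
The bound on $L(g)$ follows from $1-\clip(v)\le(1-v)_+$. Step (b) is solved in time $nd^{O(D)}$ by trying every variable at the root and recursing on both branches.

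With statistical queries we work with $R_\ell$ in place of $\hat R_\ell$. In each round we query $-\E[\ell'(YF_{t-1}(X))Y\one_Q(X)]$ for the at most $(2d+1)^D$ subcubes $Q$ that fix at most $D$ coordinates, with tolerance $\tau=\eps/(2^{D+2}\Lambda)$. The tree that is best according to the answers minimizes the linearization up to $2^{D+1}\Lambda\tau=\eps/2$. Hence \eqref{eq:fw} holds for $\Delta_t-\eps/2$. This gives $\Delta_T\le\eps$, and the same conclusion follows. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

Assume (i). By continuity there is $b>0$ with $\phi(b)>0$. The ratio $\phi(v)/(1-v/b)$ is bounded away from zero on $(-\infty,-V]$ for some $V>0$, and it is at least $\phi(b)/(1+V/b)$ on $[-V,b)$. This proves (ii), which clearly implies (iii).

Now let $\phi$ be sublinear and let $\psi\le\phi$ be convex. For $-V<v<s$,
\[
\psi(v)\le\frac{s-v}{s+V}\,\phi(-V)+\phi(s).
\]
Let $V\to\infty$ along a sequence with $\phi(-V)/V\to0$, and then let $s\to\infty$. We obtain $\psi(v)\le0$, so (iii) fails. \qed

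\subsection{Proof of Lemma \ref{lem:halve}}

Consider one monomial $\chi_T$ of $G$, and put $\lambda=\sqrt{|T|r/2}$. If $|T|\le2r$, then $|T|\le|T|/2+\lambda$. In this case we leave the monomial unchanged and put $A_T=\emptyset$.

Suppose that $|T|>2r$, so that $|T|/2>\lambda$. Draw independent uniform subsets $C_1,\dots,C_r$ of $T$. For $u\in\{0,1\}^r$ let $C(u)$ be the symmetric difference of those $C_l$ with $u_l=1$. If $u\ne0$, then $C(u)$ is a uniform subset of $T$, and Hoeffding's inequality gives
\[
\Pr\{|C(u)|\le|T|/2-\lambda\}\le e^{-2\lambda^2/|T|}=e^{-r}<2^{-r}.
\]
We can therefore fix $C_1,\dots,C_r$ so that $|C(u)|>|T|/2-\lambda>0$ for every $u\ne0$. With $A_T=\{x:\chi_{C_1}(x)=\dots=\chi_{C_r}(x)=1\}$ we have
\[
\sum_u\chi_{C(u)}=\prod_{l=1}^r(1+\chi_{C_l})=2^r\one_{A_T}.
\]
Only the term $u=0$ on the left has nonzero mean, so $A_T$ has probability $2^{-r}$. Multiplying by $\chi_T$ and rearranging gives
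\[
\chi_T\cdot(1-2^r\one_{A_T})=-\sum_{u\ne0}\chi_{T\setminus C(u)}.
\]
The right side is a vote of size $2^r-1$ and degree at most $|T|/2+\lambda$. We substitute it for $\chi_T$.

Treating every monomial of $G=\sum_i\sigma_i\chi_{T_i}$ in this way produces a vote $G'$ of the stated size and degree, with $G'-G=-2^r\sum_i\sigma_i\chi_{T_i}\one_{A_{T_i}}$. Take $U=\sum_i\one_{A_{T_i}}$. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

Let $J=\lceil\log_2(4k)\rceil$. Start from $G_0=\chi_S$ and obtain $G_j$ from $G_{j-1}$ by Lemma~\ref{lem:halve}, with parameter $r_j$ and error function $U_j$. The integers $r_1,\dots,r_J$ are chosen below and do not depend on $S$ or $d$. The size of $G_j$ is at most $m_j=2^{r_1+\dots+r_j}$, where $m_0=1$. We take $G=G_J$ and $m=m_J$.

\emph{The degree.} The degree of $G_j$ is at most $t_j$, where $t_0=|S|$ and
\[
t_j=t_{j-1}/2+\sqrt{t_{j-1}r_j/2}\le\bigl(\sqrt{t_{j-1}/2}+\sqrt{r_j}/2\bigr)^2.
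\]
Since $r_j\le\log_2m$, summing a geometric series gives
\[
\sqrt{t_J}\le2^{-J/2}\sqrt{|S|}+\frac{\sqrt{\log_2m}}{2-\sqrt2}.
\]
Hence $t_J\le2^{1-J}|S|+6\log_2m\le|S|/(2k)+6\log_2m$.

\emph{The error for general $\rho$.} The votes $G_j$ and $G_{j-1}$ agree unless $U_j\ge1$, which has probability at most $m_{j-1}2^{-r_j}$. Moreover $|G_j-\chi_S|\le2m_j$ everywhere. Therefore
\begin{equation}\label{eq:step}
\E\,\rho(|G_j-\chi_S|)\le\E\,\rho(|G_{j-1}-\chi_S|)+m_{j-1}2^{-r_j}\rho(2m_{j-1}2^{r_j}).
\end{equation}
Given $m_{j-1}$, choose $v\ge4m_{j-1}$ with $\rho(v)/v\le\eps/(4Jm_{j-1}^2)$, and let $r_j\ge1$ be the largest integer with $2m_{j-1}2^{r_j}\le v$. Then $2^{-r_j}<4m_{j-1}/v$. The last term of \eqref{eq:step} is thus at most $4m_{j-1}^2\rho(v)/v\le\eps/J$. Summing over $j$ and using $\rho(0)=0$ proves the first claim.

\emph{The error for power growth.} Interpret $0^p$ as $0$, also when $p=0$. Then $v\mapsto v^p$ is non-decreasing and subadditive on $[0,\infty)$, and $U_j^p\le U_j$ because $U_j$ is an integer. Choose $C_0\ge1$ with $\rho(v)\le C_0v^p$ for all integers $v\ge0$. Since votes take integer values,
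\[
\E\,\rho(|G-\chi_S|)\le C_0\sum_{j=1}^J\E|G_j-G_{j-1}|^p\le C_0\sum_{j=1}^Jm_{j-1}2^{-(1-p)r_j}.
\]
Put $\mu_j=\log_2m_j$ and $\lambda=\log_2(C_0/\eps)$, and choose
\[
r_j=\Bigl\lceil\frac{\mu_{j-1}+j+\lambda}{1-p}\Bigr\rceil.
\]
The error is then at most $\sum_j\eps2^{-j}\le\eps$. With $\beta=(2-p)/(1-p)=2^{1/\kappa}\ge2$, we have $\mu_j\le\beta\mu_{j-1}+(j+\lambda+1)/(1-p)$. Since $2^J<8k$,
\[
\log_2m=\mu_J\le\frac{\beta^J}{1-p}\sum_{j\ge1}2^{-j}(j+\lambda+1)\le\frac{(8k)^{1/\kappa}(\lambda+3)}{1-p}.
\]
This proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:parity}}

(i) Put $\tau=d^{-K/4}$, and write $\hat f(S)=\E[f(X)\chi_S(X)]$ for uniform $X$. For a query $\psi$ let $f_\psi(x)=(\psi(x,1)-\psi(x,-1))/2$. Then
\[
\E_{S,\nu}\psi-\E_0\psi=(1-2\nu)\hat f_\psi(S),\qquad L(g)=\tfrac12-\tfrac12(1-2\nu)\hat g(S).
\]
By Parseval's identity, a function bounded by $1$ has at most $\tau^{-2}$ coefficients that exceed $\tau$ in absolute value.

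Answer each query by $\E_0\psi$ if this is within $\tau$ of the truth, and by the truth otherwise. Fix the random choices of the learner, and consider the run in which every answer is $\E_0\psi$. Call $S$ exceptional if $|\hat f_\psi(S)|>\tau$ for some query of this run, or if $|\hat g(S)|>\tau$ for its output. There are at most $(d^{K/4}+1)\tau^{-2}\le2d^{3K/4}$ exceptional sets. For any other $S$, the run under $\PP_{S,\nu}$ coincides with this one and has $L(g)\ge1/2-\tau$. There are $\binom dK\ge(d/K)^K\ge d^{7K/8}$ sets of size $K$. Averaging over the random choices, one of them is exceptional with probability at most $2d^{-K/8}$.

(ii) Run the learner, and reject if it or its classifier exceeds the time bound. Estimate $L(g)$ from $O(\eps^{-2})$ fresh draws, with an error less than $\eps/2$ with probability $0.99$. Accept if the estimate is below $1/2-\eps/2$. Under $\PP_0$ every classifier has error $1/2$, so we reject with probability at least $0.99$. A member of the family is accepted with probability at least $0.99\cdot2/3>3/5$. \qed

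\subsection{Proof of Theorem \ref{thm:hard}}

Choose an integer $s\ge1$ with $\phi(s)\le\eps/3$, and $\nu\in(0,1/2)$ with $\nu\phi(-s)\le\eps/3$. Neither depends on $k$. Put $\rho(0)=0$ and $\rho(v)=\phi(-2sv)$ for $v>0$. This function satisfies the conditions of Theorem~\ref{thm:approx}. Let $m$ and $G$ be given by that theorem with accuracy $\eps/3$, and put $B_k=sm$ and $q_k=\lceil12\log_2m\rceil$. If $q\ge q_k$ and $|S|\le kq$, then $G$ has degree at most $q$, and so $sG\in\cF_q(B_k)$.

Where $G=\chi_S$, the conditional risk of $sG$ given $X$ is at most $\phi(s)+\nu\phi(-s)$. Elsewhere $|G-\chi_S|\ge1$, so that $|G|\le2|G-\chi_S|$, and for either label
\[
\phi(sYG)\le\phi(-s|G|)\le\rho(|G-\chi_S|).
\]
Hence $R_\phi(sG)\le\phi(s)+\nu\phi(-s)+\E\,\rho(|G-\chi_S|)\le\eps$, which proves (i). In (ii) we have $\rho(v)=O(v^p)$, so the bound on $\log m$ in Theorem~\ref{thm:approx} applies. \qed

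\subsection{Proof of Theorem \ref{thm:main}}

(i) If $F\in\cF_q(B)$, then $F/b\in\cF_q(B/b)$ and $\E(1-YF(X)/b)_+\le R_\phi(F)/a$. Apply Lemma~\ref{lem:boost} with $D=q$ and $\Lambda=\max\{1,B/b\}$.

(ii) Take $\nu$ from Theorem~\ref{thm:hard} and an integer $k\ge4c+4$. If Assumption~\ref{ass:parity} holds, require also $k\ge c/c_\nu$. This is possible because $\nu$ does not depend on $k$. Let $B=B_k$, and let $q\ge q_k$ be so large that the assumption, if it holds, applies to $K=kq$. Every $\PP_{S,\nu}$ with $|S|=K$ has uniform covariates and $R_\phi^*(q,B)\le\eps$.

Since $cq<K/4$, Lemma~\ref{lem:parity}(i) excludes the SQ learner for large $d$. By Lemma~\ref{lem:parity}(ii), a learner running in time $O(d^{cq})$ would detect these distributions in time $O(d^{c_\nu K})$, contrary to Assumption~\ref{ass:parity}.

(iii) If $\phi$ is not sublinear, use (i) with $q=1$ and with $\eps$ so small that $\eps/(2a)+\eps\le1/2-\eps$. The SQ version follows from the last statement of Lemma~\ref{lem:boost}.

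For the converse we turn trees into stumps. Consider the map
\begin{equation}\label{eq:lift}
\Psi(x)=(\chi_T(x))_{|T|\le q}\in\{-1,1\}^{d'},\qquad d'\le(d+1)^q.
\end{equation}
The indicator of a leaf of depth at most $q$ is an average of signed monomials of degree at most $q$, and a tree in $\cH_q$ has at most $2^q$ leaves. Every $F\in\cF_q(B)$ is therefore a linear function of $\Psi(x)$ whose coefficients have $\ell_1$ norm at most $2^qB$. Thus $R^*_\phi(1,2^qB)$ for $(\Psi(X),Y)$ is at most $R^*_\phi(q,B)$ for $(X,Y)$.

Suppose that $\phi$ is tractable with constants $\eps$ and $c$. For any fixed $q$ and $B$, run its learner on $(\Psi(X),Y)$ with weight bound $2^qB$, and compose the output with $\Psi$. This attains $L(g)\le1/2-\eps$ in time $O(d^{(c+2)q})$ whenever $R^*_\phi(q,B)\le\eps$. If $\phi$ is sublinear, this contradicts (ii) with $c+2$ in place of $c$. A query about $(\Psi(X),Y)$ is also a query about $(X,Y)$, so the same argument applies to SQ-tractability. \qed

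\subsection{Proofs of Corollaries \ref{cor:lpn} and \ref{cor:regression}}

For Corollary~\ref{cor:lpn}, take $\eps$ from Definition~\ref{def:tractable} and $\nu$ from Theorem~\ref{thm:hard}. Let $k=\lceil d^{\kappa/(1+\kappa)}\rceil$. By Theorem~\ref{thm:hard}(ii) we can choose integers $q\ge\max\{q_k,d/k\}$ and $B\ge B_k$ such that $q$ and $\log B$ are $O(d^{1/(1+\kappa)})$. Every $S$ has $|S|\le kq$, so $R^*_\phi(q,B)\le\eps$ under every $\PP_{S,\nu}$. After the map \eqref{eq:lift}, the learner runs in time polynomial in $(d+1)^q$ and $2^qB$. Lemma~\ref{lem:parity}(ii) completes the proof.

For Corollary~\ref{cor:regression}, choose $\nu\in(0,1/2)$ with $\nu\rho(2)\le\eps/2$. Given $c\ge1$, take $k\ge(c+2)/c_\nu$ and apply Theorem~\ref{thm:approx} to $v\mapsto\rho(3v)$ with accuracy $\eps/2$. Let $q\ge12\log_2m$ be large and let $|S|=kq$. Where $G\ne\chi_S$ we have $|Y-G|\le2+|G-\chi_S|\le3|G-\chi_S|$. Hence, under $\PP_{S,\nu}$,
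\[
\E\,\rho(|Y-G|)\le\nu\rho(2)+\E\,\rho(3|G-\chi_S|)\le\eps.
\]
Moreover $G=\beta^\top\Psi$ with $\|\beta\|_1\le m$. Any predictor $f$ pays at least $\rho(1)$ when $\sgn f\ne Y$. The supposed algorithm, applied to $(\Psi(X),Y)$, would thus give a classifier with error at most $1/2-\eps$ in time $O(d^{(c+2)q})$. By Lemma~\ref{lem:parity}(ii), this contradicts Assumption~\ref{ass:parity}. \qed

\subsection{Proof of Lemma \ref{lem:clip}}

We use the following theorem of \citet{OAI26}. If $1\le m\le N$ and $Q$ is a real polynomial of degree at most $m$ on $\{0,1\}^N$, then $\sgn Q$, with $\sgn0=1$, has average sensitivity at most $8m\sqrt N$. That is, for independent uniform $u\in\{0,1\}^N$ and $i\in\{1,\dots,N\}$,
\[
\Pr\{\sgn Q(u)\ne\sgn Q(u\oplus e_i)\}\le8m/\sqrt N,
\]
where $u\oplus e_i$ is $u$ with its $i$th coordinate flipped. Apply this to $Q-z$ and use the identity $\clip(v)=\frac12\int_{-1}^1\sgn(v-z)\,dz$. We obtain
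\begin{equation}\label{eq:gl}
\E|\clip Q(u)-\clip Q(u\oplus e_i)|\le16m/\sqrt N.
\end{equation}

Put $f=\clip F$ and
\[
\zeta=\eps^2/6,\qquad m=\min\{q,\lceil\log_2(B/\zeta)\rceil\},\qquad N=\lceil(16m/\zeta)^2\rceil,\qquad\delta=\frac{m}{6qN}.
\]
Let $X'$ be obtained from $X$ by resampling each coordinate independently with probability $\delta$. We first show that
\begin{equation}\label{eq:ns}
\E|f(X)-f(X')|\le3\zeta.
\end{equation}

Let $Z$ be an independent copy of $X$. Independently of both, give each coordinate $j$ an independent label $\pi(j)\in\{0,1,\dots,N\}$, where each nonzero label has probability $\delta$. This is possible since $N\delta\le1/6$. Call $j$ \emph{live} if $\pi(j)\ne0$. For $u\in\{0,1\}^N$, put $X^u_j=Z_j$ if $j$ is live and $u_{\pi(j)}=1$, and $X^u_j=X_j$ otherwise. Because the coordinates of $X$ are independent, for each fixed $u$ the vector $X^u$ has the law of $X$ and is independent of $\pi$. For fixed $u$ and $i$, the pair $(X^u,X^{u\oplus e_i})$ has the law of $(X,X')$.

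In every tree of $F$, set to zero the value of each leaf whose path tests more than $m$ distinct live coordinates. Call the resulting ensemble $\tilde F$, and put $Q(u)=\tilde F(X^u)$. Given $X$, $Z$ and $\pi$, the indicator of each remaining leaf depends on at most $m$ coordinates of $u$. Hence $Q$ has degree at most $m$.

Fix $u$ and one tree. The leaf reached by $X^u$ is independent of $\pi$, and its path tests at most $q$ coordinates, each live with probability $N\delta=m/(6q)$. If $m=q$, this leaf is never set to zero. Otherwise it is set to zero with probability at most
\[
\binom qm\Bigl(\frac m{6q}\Bigr)^m\le(e/6)^m\le2^{-m}\le\zeta/B.
\]
Summing over the trees gives $\E|F(X^u)-Q(u)|\le\zeta$ for every $u$. The function $\clip$ is $1$-Lipschitz, so the triangle inequality and \eqref{eq:gl} bound the left side of \eqref{eq:ns} by $2\zeta+16m/\sqrt N\le3\zeta$.

Now consider the Hoeffding decomposition \citep[Chapter 8]{OD14}
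\[
f=\sum_Sf_S,\qquad f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\E f(x_T,X_{T^c}).
\]
Its terms are orthogonal, and $\E[f_S(X')\mid X]=(1-\delta)^{|S|}f_S(X)$. Since $|f|\le1$, inequality \eqref{eq:ns} gives
\[
2\sum_S\bigl(1-(1-\delta)^{|S|}\bigr)\E f_S^2=\E(f(X)-f(X'))^2\le6\zeta=\eps^2.
\]
We have $1/\delta=O(qm/\eps^4)$, so $D\ge1/\delta$ if $C$ is large enough. Then $1-(1-\delta)^{|S|}\ge1/2$ whenever $|S|>D$, and $H=\sum_{|S|\le D}f_S$ satisfies $\E(f-H)^2\le\eps^2$. Finally, $f_S$ depends only on the coordinates in $S$ and is bounded by $2^{|S|}$. It is therefore $2^{|S|}$ times a tree in $\cH_{|S|}$, and $\sum_{|S|\le D}2^{|S|}\le(2d+1)^D$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Choose $b\in(0,1]$ with $\phi(b)\ge1-\eps/3$, so that $\one\{v<b\}\le\phi(v)+\eps/3$ for all $v$. Let $F\in\cF_q(B)$ and $f=\clip(F/b)$. Then
\[
\tfrac12\E(1-Yf(X))\le\PP\{YF(X)<b\}\le R_\phi(F)+\eps/3.
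\]
If $C(\phi,\eps)$ is large enough, Lemma~\ref{lem:clip} applies to $F/b$ with accuracy $\eps/3$ and the stated $D$. It gives $H\in\cF_D((2d+1)^D)$ with $\E|f-H|\le\eps/3$, and hence
\[
\tfrac12\E(1-YH(X))_+\le\tfrac12\E(1-Yf(X))+\eps/6\le R_\phi(F)+\eps/2.
\]
Take the infimum over $F$ and apply Lemma~\ref{lem:boost}. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

The upper bounds follow from Theorem~\ref{thm:upper} and the SQ statement of Lemma~\ref{lem:boost}. For the lower bounds, apply Theorem~\ref{thm:hard}(ii) with $p=0$, for which $\kappa=1$, and call its constant $C_1$. Let $k=\lfloor\min\{q,\log B\}/C_1\rfloor$. If $q$ and $B$ are large, then $k\ge1$, $q\ge q_k$, $B\ge B_k$ and $K=kq\ge\Gamma/(2C_1)$. Under $\PP_{S,\nu}$ with $|S|=K$, inequality \eqref{eq:oracle} implies $L(g)\le2\eps\le1/2-\eps$. By Lemma~\ref{lem:parity}, this is impossible for large $d$ with $d^{K/4}$ queries of tolerance $d^{-K/4}$, and under Assumption~\ref{ass:parity} it is impossible in time $O(d^{c_\nu K})$. \qed

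\end{document}
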